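# Facial reduction for semi-definite and Euclidean distance completions: two common steps, and no more

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph and a point configuration define both a semi-definite and a Euclidean distance completion problem. On chordal graphs, Drusvyatskiy, Pataki and Wolkowicz obtained the minimal faces of the two problems from the same cliques. We determine how far this parallel extends. The first two steps of facial reduction, taken with maximal exposing vectors, always coincide. Beyond them, every pair of singularity degrees $a\ge3$, $b\ge2$ occurs, in every dimension. Moreover, given any semialgebraic set $S$ of hyperplanes, we construct a framework whose semi-definite problem has a unique solution and which behaves as follows. When a hyperplane missing the vertices is sent to infinity, the image is universally rigid if the hyperplane lies in $S$, and is not even dimensionally rigid otherwise. In particular, the published statement that dimensional rigidity is projectively invariant is false. We prove it for frameworks whose semi-definite problem has singularity degree at most two.

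## 1. Introduction

Fix a simple graph $G=(V,E)$ with $V=\{1,\dots,n\}$, and points $x_1,\dots,x_n$ that affinely span $\mathbb R^d$, where $d\ge1$. The pair $(G,x)$ is a *framework*. With $p_i=(1,x_i)$, it defines a positive semi-definite (PSD) completion problem
$$\{X\in\mathcal S^n_+:\ X_{ij}=\langle p_i,p_j\rangle\ \text{ for } ij\in E \text{ and for } i=j\}$$
and a Euclidean distance matrix (EDM) completion problem
$$\{D\in\mathcal E^n:\ D_{ij}=\|x_i-x_j\|^2\ \text{ for } ij\in E\}.$$
In each case, the minimal face containing the feasible region records those affine dependencies of $x$ that persist in all solutions. We say that the problems *have the same minimal face* if these two spaces of dependencies are equal.

Drusvyatskiy, Pataki and Wolkowicz [7] gave a unified analysis of the clique facial reduction method of [9] for the two problems. When $G$ is chordal, their results show that both spaces are spanned by the dependencies supported on cliques, and that both problems have singularity degree at most one. This is one of many parallels between the two problems; see also [10]. It suggests the following question.

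> *How far beyond chordal graphs do the two problems share their minimal face and their singularity degree?*

The rigidity literature points to the answer "always". A framework is *universally rigid* if its EDM problem has a unique solution, and *dimensionally rigid* [1] if no solution has embedding dimension above $d$. The PSD problem is the EDM problem of the cone over the framework. Connelly and Gortler state that dimensional rigidity is invariant under projective transformations [4, Section 13], and that a framework is dimensionally rigid exactly when its cone is [5]; see also [6, Section 4.2].

We show that the parallel in fact lasts for exactly two steps. The first two maximal steps of facial reduction are the same for the PSD problem and for the EDM problem of every projective image of $x$ (Theorem 3.2). Hence the faces and the degrees agree whenever the PSD problem has singularity degree at most two. Two constructions show that nothing of the kind survives the third step.

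- The set of projective images that are dimensionally rigid, or universally rigid, can be an arbitrary semialgebraic set, apart from the maps that send a vertex to infinity. This happens in every dimension, with a PSD problem that has a unique solution and singularity degree at most three (Theorem 5.1).
- For all $a\ge3$ and $b\ge2$, there is a framework whose PSD and EDM problems have singularity degrees $a$ and $b$ and different minimal faces. The faces can instead be made equal if, and only if, $a\le b$ (Theorem 5.2).

In particular, the two statements quoted from [4, 5] are false in general. The frameworks we construct have distinct points, but they are not generic.

The closest earlier work concerns ladders. Connelly and Gortler [4] used the "orchard ladder" to show that *universal* rigidity is not projectively invariant; its flexible image is still dimensionally rigid. Chen, Connelly, Gortler, Nixon and Theran classified the universally rigid three-rung ladders on the line. The EDM behaviour of the six-vertex case of our Example 3.4 is contained in their work [3, Lemma 6.2], although the consequence for dimensional rigidity does not seem to have been drawn. Encoding equations by bars is in the tradition of universality theorems for linkages [8], and the chains behind Theorem 5.2 imitate Sturm's example of large singularity degree [13].

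Section 2 puts the two problems in a common form, and Section 3 treats the first two steps. Section 4 builds frameworks that enforce prescribed linear equations. Section 5 uses them to prove the two main theorems.

## 2. Preliminaries

### 2.1. A common form for the two problems

Let $P$ be the $n\times(d+1)$ matrix with rows $p_i^T$, and let $N:=\ker P^T$ be the space of affine dependencies of $x$. We write $\epsilon_0,\dots,\epsilon_d$ for the unit vectors of $\mathbb R^{d+1}$ and $e_i$ for those of $\mathbb R^n$. Thus $P\epsilon_0=e$ is the all-ones vector. A symmetric matrix is *hollow* if its diagonal is zero. Let $\mathcal Z$ be the space of hollow matrices that vanish on $E$.

A *chart* is a vector $\ell\in\mathbb R^{d+1}$ with $\langle\ell,p_i\rangle\ne0$ for all $i$. The points
$$x^\ell_i:=p_i/\langle \ell,p_i\rangle$$
lie in a $d$-dimensional affine space, and form the projective image of $x$ in which the hyperplane $\ell^\perp$ is sent to infinity. Every nonsingular projective image of $x$ with finite vertices is affinely equivalent to some $x^\ell$, and $x^{\epsilon_0}$ is $x$ itself.

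From now on, $\ell$ denotes a chart or the zero vector. *Problem $\ell$* is the EDM problem of $(G,x^\ell)$ if $\ell$ is a chart, and the PSD problem of $(G,x)$ if $\ell=0$. Its singularity degree is $\operatorname{sd}_\ell$.

We use Schoenberg's theorem [11] in the following form. The map sending $D$ to $u\mapsto-\frac12u^TDu$ is a linear isomorphism from the hollow matrices onto the quadratic forms on $e^\perp$. It carries $\mathcal E^n$ onto the PSD forms, and embedding dimension to rank. The distance matrix of $x^\ell$ goes to $\|\sum_i u_ix_i^\ell\|^2$.

Substitute $u=\operatorname{Diag}(P\ell)w$. This turns $e^\perp$ into $H_\ell:=(P\ell)^\perp$ and the last form into $\|P^Tw\|^2$, and it preserves $\mathcal Z$. Hence problem $\ell$ is linearly isomorphic to the following problem:
$$\text{find } Z\in\mathcal Z \text{ such that } PP^T+Z \text{ is PSD on } H_\ell. \tag{2.1}$$
This also covers $\ell=0$, where $H_0=\mathbb R^n$. Below we only use that the form $PP^T$ is PSD on $H_\ell$ with kernel $N$, so invertible affine maps of $x^\ell$ change nothing.

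Let $K_\ell\subseteq N$ be the common kernel of the feasible forms in (2.1). The minimal face of problem $\ell$ consists of the PSD forms on $H_\ell$ that vanish on $K_\ell$. Problems $0$ and $\ell$ have the same minimal face when $K_0=K_\ell$. For a chart $\ell$, the largest embedding dimension of a solution is $n-1-\dim K_\ell$. Thus $(G,x^\ell)$ is dimensionally rigid exactly when $K_\ell=N$.

### 2.2. Feasible directions and facial reduction

For a matrix $Z$ that is PSD on $N$, put $\operatorname{null}Z:=\{w\in N:w^TZw=0\}$. We call $Z\in\mathcal Z$ an *$\ell$-flex* if it is PSD on $N$ and
$$Zw\in\mathbb RP\ell\qquad\text{for all } w\in\operatorname{null}Z .$$
The next lemma is the usual description of feasible directions of the PSD cone; compare [7, Section 3.1].

**Lemma 2.1 (Flexes).** *The space $K_\ell$ is the intersection of the spaces $\operatorname{null}Z$ over all $\ell$-flexes $Z$. Problem $\ell$ has a unique solution if, and only if, zero is the only $\ell$-flex.*

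*Proof.* Suppose that $Z$ is feasible for (2.1). Then $Z$ is PSD on $N$, and $\operatorname{null}Z$ is the intersection of $N$ with the kernel of the form $PP^T+Z$ on $H_\ell$. So $Zw\perp H_\ell$ for $w\in\operatorname{null}Z$, and $Z$ is an $\ell$-flex.

Conversely, let $Z$ be an $\ell$-flex. Then $\operatorname{null}Z$ lies in the kernels of both forms $PP^T$ and $Z$ on $H_\ell$. Modulo this space, $Z$ is positive definite on the kernel of $PP^T$. Taking a Schur complement shows that $tZ$ is feasible for small $t>0$. Both claims follow. ∎

We now describe facial reduction [2] for (2.1). For a subspace $W\subseteq N$, set
$$\mathcal Z_\ell(W):=\{Z\in\mathcal Z:\ ZW\subseteq\mathbb RP\ell\}.$$
Call a finite family $(w_k)$ in $N$ *balanced for $(\ell,W)$* if $\sum_kw_k^TZw_k=0$ for all $Z\in\mathcal Z_\ell(W)$.

Consider the face of PSD forms vanishing on $W$. Its span meets the affine space of (2.1) in $PP^T+\mathcal Z_\ell(W)$. A step of facial reduction chooses a functional that is nonnegative on the face and vanishes on this affine set. On the span of the face, such functionals are exactly the sums of evaluations at the members of a balanced family. The step adds that family to $W$.

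Let $\Phi_\ell(W)$ be the span of all balanced families. Since a union of balanced families is balanced, one family spans it. The map $\Phi_\ell$ is monotone, and $W\subseteq\Phi_\ell(W)$. Therefore the chain
$$W^\ell_0:=0,\qquad W^\ell_{j+1}:=\Phi_\ell(W^\ell_j)$$
is a facial reduction sequence that contains every other one, term by term. We recover the known fact that maximal steps are optimal (see [12]): the chain ends at $K_\ell$, and $\operatorname{sd}_\ell$ is the least $j$ with $W^\ell_j=W^\ell_{j+1}$. The definition also gives
$$Z\in\mathcal Z_\ell(W)\ \text{ and } Z \text{ PSD on } N\quad\Longrightarrow\quad\Phi_\ell(W)\subseteq\operatorname{null}Z. \tag{2.2}$$

## 3. The two common steps

Since $\mathcal Z_\ell(0)=\mathcal Z$, the space $W_1:=W_1^\ell$ does not depend on $\ell$. It contains every dependency supported on a clique.

The matrices orthogonal to $\mathcal Z$ are those vanishing on all non-adjacent pairs of distinct vertices. Consequently,
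$$Z\Omega\ \text{ has zero diagonal whenever } Z\in\mathcal Z \text{ and } \Omega\perp\mathcal Z. \tag{3.1}$$
The following lemma is close in spirit to the results on ruled frameworks in [6].

**Lemma 3.1 (After the first step).** *We have $\mathcal Z_\ell(W_1)=\mathcal Z_0(W_1)$. In particular, every $\ell$-flex annihilates $W_1$.*

*Proof.* Let $\ell$ be a chart and $Z\in\mathcal Z_\ell(W_1)$. Take a family $(w_k)$ that is balanced for $(\ell,0)$ and spans $W_1$. The matrix $\Omega=\sum_k w_kw_k^T$ has range $W_1$ and is orthogonal to $\mathcal Z$. Then $Z\Omega=(P\ell)z^T$ for some $z$. No entry of $P\ell$ vanishes, so (3.1) gives $z=0$, that is, $ZW_1=0$.

The last claim holds because $W_1\subseteq K_\ell\subseteq\operatorname{null}Z$ for any $\ell$-flex $Z$. ∎

**Theorem 3.2 (Two common steps).** *For every framework and every chart $\ell$, the following hold.*

1. *$W_j^\ell\subseteq W_j^0$ for all $j$, with equality for $j\le2$.*
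2. *If $\operatorname{sd}_0\le2$ or $\operatorname{sd}_\ell\le1$, then $K_\ell=K_0$ and $\operatorname{sd}_\ell=\operatorname{sd}_0$.*
3. *If $K_\ell=K_0$, then $\operatorname{sd}_0\le\operatorname{sd}_\ell$.*
4. *If $K_\ell\ne K_0$, then $n\ge d+5$, and every solution of problem $\ell$ has embedding dimension at most $n-4$.*

*Proof.* The inclusion $\mathcal Z_0(W)\subseteq\mathcal Z_\ell(W)$ gives $\Phi_\ell(W)\subseteq\Phi_0(W)$. Together with monotonicity and Lemma 3.1, this proves claim 1, and claim 3 follows. Write $W_2$ for the common second term.

If $\operatorname{sd}_0\le2$, then $K_0=W_2\subseteq K_\ell\subseteq K_0$, so the two chains coincide. If $\operatorname{sd}_\ell\le1$, then $W_2=W_1$, so $\operatorname{sd}_0\le1$. This proves claim 2.

For claim 4, it suffices to show $\dim K_\ell\ge3$, since then $n-d-1\ge\dim K_0\ge4$. Suppose that $\dim K_\ell\le 2$. By claim 2 we have $\operatorname{sd}_0\ge3$, so $W_1=\operatorname{span}\{w\}$ and $K_\ell=W_2=\operatorname{span}\{w,w'\}$ for independent vectors $w,w'$. Since $ww^T\perp\mathcal Z$, the support of $w$ is a clique. Since $w'\notin W_1$, there is an index $i$ with $w_i=0\ne w'_i$.

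Reducing a balanced family that spans $W_2$ modulo $w$, we find that $w'^TZw'=0$ for all $Z\in\mathcal Z$ with $Zw=0$. Hence
$$w'w'^T=\Omega+wu^T+uw^T\qquad\text{for some }\Omega\perp\mathcal Z,\ u\in\mathbb R^n.$$
Let $Z\in\mathcal Z_\ell(W_2)$. Then $Zw=0$ by Lemma 3.1, and $Zw'=cP\ell$ for some $c$. Multiply the last display by $Z$ on the left and read off the entry $(i,i)$. By (3.1) we get $c\langle\ell,p_i\rangle w'_i=0$, so $c=0$. Thus $\mathcal Z_\ell(W_2)=\mathcal Z_0(W_2)$ and $W_3^0=W_3^\ell=W_2$, contradicting $\operatorname{sd}_0\ge3$. ∎

Tanigawa [14, Corollary 6.5] proved that, on a clique sum of chordal and $K_4$-minor-free graphs, every feasible PSD completion problem with unit diagonal has singularity degree at most two. Rescaling the diagonal gives the following consequence.

**Corollary 3.3 (Beyond chordal graphs).** *If $G$ is a clique sum of chordal and $K_4$-minor-free graphs, then $K_\ell=K_0$ and $\operatorname{sd}_\ell=\operatorname{sd}_0$ for every framework on $G$ and every chart $\ell$.*

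We will use one more observation. Let $Z$ be an $\ell$-flex and $w\in N$. Then
$$Z_{ij}=0\ \text{ for all } i,j\in\operatorname{supp}w\quad\Longrightarrow\quad Zw=0. \tag{3.2}$$
Indeed, $Zw$ is a multiple of $P\ell$ that vanishes on the support of $w$.

The next example shows that claim 4 is sharp on the line for every $n\ge6$.

**Example 3.4 (The ladder).** For $s=0,1,2$, place $a_s$ at $s$ and $b_s$ at $3+s$. Take the triangles $a_0a_1a_2$ and $b_0b_1b_2$ and the three rungs $a_sb_s$. Add $n-6$ further distinct points of $(0,5)$, each joined to $a_0$ and $b_2$.

Rotating the rungs slightly unfolds the ladder into a parallelogram and brings $a_0$ closer to $b_2$. Each extra point can then move into a dimension of its own. So the EDM problem of $x$ has a solution of embedding dimension $n-4$.

Now let $\ell$ be zero, or a chart not parallel to $\epsilon_0$, and let $Z$ be an $\ell$-flex. By (3.2), $Z$ annihilates the dependencies of the two triangles. Hence $Z_{a_sb_t}$ is affine in each of $s$ and $t$. It vanishes for $s=t$, and therefore equals $\lambda(t-s)$ for some $\lambda$.

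The dependency $w=e_{a_0}-e_{a_1}-e_{b_0}+e_{b_1}$ satisfies $(Zw)_i=\lambda$ at all six ladder vertices. Thus $w^TZw=0$ and $Zw\in\mathbb RP\ell$, which forces $\lambda=0$. Applying (3.2) to $a_0$, $b_2$ and each extra point now gives $Z=0$.

So the PSD problem has a unique solution, and every non-affine projective image of $x$ is universally rigid, while $x$ is not dimensionally rigid.

**Remark 3.5 (The gap in the invariance argument).** In [4, Section 13], each stress matrix $\Omega_i$ of a certificate is replaced by $D\Omega_iD$, with $D$ diagonal. The new matrix has zero row sums only if $\Omega_iDe=0$. This is automatic for the first matrix, which is in equilibrium, but not for the later ones. The main theorem of [4] is unaffected, as is the projective invariance of super stability [6].

## 4. Frameworks that enforce linear equations

Fix a finite set $\Theta$ of nonzero vectors in $\mathbb R^{d+1}$. We call a configuration *clean* if its points are distinct and every vector in $\Theta$ is a chart for it.

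A *lift* of a configuration assigns to each vertex a vector $h_i$ in a Euclidean space and a vector $v_i\in\mathbb R^{d+1}$. Its *matrix* is
$$Z_{ij}=\langle h_i,h_j\rangle+\langle p_i,v_j\rangle+\langle p_j,v_i\rangle .$$
For $w\in N$ we have $w^TZw=\|\sum_iw_ih_i\|^2$. So $Z$ is PSD on $N$, and
$$\operatorname{null}Z=\Big\{w\in N:\sum_iw_ih_i=0\Big\},\qquad Zw=P\sum_iw_iv_i\quad\text{for } w\in\operatorname{null}Z. \tag{4.1}$$

### 4.1. Rods and wires

A *core* is a clean configuration, indexed by a set $C$, that contains $d+1$ affinely independent points called *anchors*. It comes with vectors $h_i^*$, which we require to be affinely independent on every set consisting of the anchors and at most four other vertices.

Setting $v_i^*=-\frac12\|h_i^*\|^2\epsilon_0$ gives the *reference lift*. Its matrix is
$$Z^*_{ij}=-\tfrac12\|h_i^*-h_j^*\|^2, \tag{4.2}$$
which is hollow and has no zero off the diagonal. We write $Z[C]$ for the principal submatrix of $Z$ on $C$, and we extend vectors indexed by $C$ by zeros.

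**Lemma 4.1 (Enforcing linear equations).** *Fix a core, and linear functionals $\psi_0,\dots,\psi_r$ on the hollow $C\times C$ matrices with $\psi_t(Z^*)=1$ for all $t$. The reference lift has a neighborhood $\mathcal U$ with the following property. Let $\kappa_1,\dots,\kappa_r$ be any nonzero numbers, and put*
$$L:=\{Y\text{ hollow}:\ \psi_t(Y)=\kappa_t\psi_0(Y)\ \text{ for } t=1,\dots,r\}.$$
*Then the core extends to a clean framework, with a subspace $\Delta\subseteq W_1$, such that:*

1. *Every $Z\in\mathcal Z_0(\Delta)$ has $Z[C]\in L$. If $Z[C]=0$, then the columns of $Z$ indexed by anchors vanish.*
2. *Every lift in $\mathcal U$ whose matrix $Y$ lies in $L$ extends to a lift of the framework whose matrix $Z$ lies in $\mathcal Z_0(\Delta)$ and satisfies $\operatorname{null}Z=\Delta+\operatorname{null}Y$.*

*Proof.* There will be no edges inside $C$. We extend the reference lift as we add vertices, and keep writing $Z^*$ for its matrix. For a pair $\pi=\{i,j\}$ with $Z^*_{ij}\ne0$, put $\zeta_\pi(Z):=Z_{ij}/Z^*_{ij}$.

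New vertices are *free* or *dependent*. A dependent vertex is placed at $(1-\theta)x_i+\theta x_j$ for an existing edge $ij$, and is joined to $i$ and $j$. In every lift, it receives the same affine combination of the lifts of $i$ and $j$. Let $\Delta$ be the span of the resulting dependencies. They are supported on triangles, so $\Delta\subseteq W_1$. The matrix of each of our lifts annihilates $\Delta$.

*Step 1: rods.* We let certain pairs *carry* functionals, beginning with each pair $\pi\subseteq C$, which carries $\zeta_\pi$. Since $\psi_t(Z^*)=1$, the functional $\psi_t$ is an affine combination of these. It can therefore be formed by repeated operations
$$(\varphi,\varphi')\mapsto(1-\theta)\varphi+\theta\varphi',\qquad\theta\ne0,1.$$
We use a separate sequence of operations for each $t$.

For each operation, add a *rod*. It consists of two adjacent free vertices $a,a'$ and a dependent vertex $a''$ at $(1-\theta)x_a+\theta x_{a'}$, placed so that the configuration stays clean. All three get the reference lift $(f,-\frac12\epsilon_0)$, where $f$ is a unit vector in a new orthogonal direction. Formula (4.2) remains valid.

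For every anchor $o$, the pairs $\{a,o\}$, $\{a',o\}$ and $\{a'',o\}$ carry $\varphi$, $\varphi'$ and $(1-\theta)\varphi+\theta\varphi'$, respectively. These three pairs have the same nonzero entry in $Z^*$. Hence every $Z$ that annihilates $\Delta$ satisfies
$$\zeta_{a''o}=(1-\theta)\zeta_{ao}+\theta\zeta_{a'o}. \tag{4.3}$$

*Step 2: wires.* A *wire* is a gadget that enforces an equation $\zeta_\pi=\kappa\zeta_{\pi'}$, where $\kappa\neq0$. We install two kinds.

- For each rod and each anchor $o$, we wire $\{a,o\}$ and $\{a',o\}$, with $\kappa=1$, to the earlier pairs that supply the inputs $\varphi$ and $\varphi'$.
- For each $t\ge1$, we wire the pair producing $\psi_t$ to the pair producing $\psi_0$, with $\kappa=\kappa_t$.

To build a wire, let $F$ consist of the anchors and the vertices of $\pi$ and $\pi'$. It contains at most one vertex of each rod, so the vectors $h_j^*$, $j\in F$, are affinely independent. Write $x^{(1)}$ for the first coordinate of a point $x\in\mathbb R^d$. By affine independence, there are a vector $g$ and a number $\gamma$ with
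$$\tfrac12\|g-h_j^*\|^2+x_j^{(1)}=\gamma\qquad\text{for all } j\in F,$$
because these equations are linear in $g$ and $\gamma-\frac12\|g\|^2$.

Add two non-adjacent free vertices $s,s'$, each joined to all of $F$. Place them, keeping the configuration clean, at points with first coordinates $R,R'>\gamma$. With $f_s$ a unit vector in a new orthogonal direction, set
$$h_s^*=g+\sqrt{2(R-\gamma)}\,f_s,\qquad v_s^*=\big(R-\tfrac12\|h_s^*\|^2\big)\epsilon_0-\epsilon_1 .$$
Define the lift of $s'$ in the same way, using $R'$ and another new direction. Then
$$Z^*_{sj}=-\tfrac12\|h^*_s-h^*_j\|^2+R-x_j^{(1)}=0\quad(j\in F),\qquad Z^*_{ss}=2(R-x_s^{(1)})=0,$$
and likewise for $s'$. Moreover $Z^*_{ss'}=2\gamma-R-R'\ne0$. We place the free vertices of all wires first, so they do not depend on the numbers $\kappa_t$.

Next, with $\pi=\{i,j\}$, add dependent vertices $q$ at $(1-\alpha)x_i+\alpha x_s$ and $q'$ at $(1-\alpha')x_j+\alpha'x_{s'}$, and the edge $qq'$. If $Z$ annihilates $\Delta$ and $Z_{is'}=Z_{sj}=0$, then
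$$Z_{qq'}=(1-\alpha)(1-\alpha')Z_{ij}+\alpha\alpha'Z_{ss'} .$$
Choose $\alpha,\alpha'\notin\{0,1\}$ with
$$\frac{\alpha}{1-\alpha}\cdot\frac{\alpha'}{1-\alpha'}=-\kappa\,\frac{Z^*_{ij}}{Z^*_{ss'}} .$$
All but finitely many choices of $\alpha$ keep the configuration clean. The equation $Z_{qq'}=0$ now says exactly that $\zeta_\pi=\kappa\zeta_{ss'}$. Repeating this for $\pi'$, with $1$ in place of $\kappa$, enforces $\zeta_{\pi'}=\zeta_{ss'}$. This completes the wire, and the framework.

*Step 3: proof of claim 1.* Let $Z\in\mathcal Z_0(\Delta)$. The first kind of wire, equation (4.3) and induction on the operations show that $\zeta_\pi(Z)=\varphi(Z[C])$ whenever $\pi$ carries $\varphi$. The second kind of wire then gives $Z[C]\in L$.

If $Z[C]=0$, it follows that $Z_{io}=0$ for every anchor $o$ and every vertex $i$ of the core or of a rod. The free vertices of wires are adjacent to the anchors. The remaining rows of $Z$ are combinations of rows already considered.

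*Step 4: proof of claim 2.* Take a lift of the core with hollow matrix $Y$, and a number $\rho$. We seek lifts of the free vertices that satisfy $Z_{kk}=-\rho^2$ for every free vertex $k$, together with the following equations.

- For each rod: $\zeta_{ao}=\varphi(Y)$ and $\zeta_{a'o}=\varphi'(Y)$ for all anchors $o$, and $Z_{aa'}=0$.
- For each wire: $Z_{sj}=Z_{s'j}=0$ for $j\in F$, and $\zeta_{ss'}=\varphi(Y)$, where $\varphi$ is carried by $\pi'$.

This system does not involve the numbers $\kappa_t$. The reference lift solves it when $Y=Z^*[C]$ and $\rho=0$.

Order the free vertices as they were introduced, and assign each equation to the last free vertex on which it depends. The equations of $k$ prescribe $Z_{kk}$ and the entries $Z_{kj}$ for $j$ in a set $F_k$ of earlier vertices. Here $F_a$ is the set of anchors, $F_{a'}=F_a\cup\{a\}$, $F_s=F$ and $F_{s'}=F\cup\{s\}$.

At the reference lift, the gradients of these entries with respect to $(h_k,v_k)$ are nonzero multiples of the vectors $(h_j^*,p_j)$, $j\in F_k\cup\{k\}$. These vectors are linearly independent. For $k=a,s,s'$, this follows from affine independence and the new orthogonal directions. For $k=a'$, a linear relation must have opposite coefficients on $a$ and $a'$, hence zero coefficients on the anchors, and then it is trivial because $p_a\ne p_{a'}$.

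The Jacobian of the system is thus block triangular with surjective diagonal blocks. By the implicit function theorem, there are $\rho>0$ and a neighborhood $\mathcal U$ such that the system is solvable for every lift in $\mathcal U$ with hollow matrix.

Take a solution. Give each free vertex a private new coordinate of $h$, with value $\rho$, and update the dependent vertices. Among the core and free vertices, this makes the diagonal zero and changes no other entry. The prescribed off-diagonal equations therefore persist. By (4.3), each pair carrying a functional $\varphi$ has $\zeta_\pi=\varphi(Y)$. If $Y\in L$, all the wire equations hold, so $Z$ vanishes on the edges $qq'$. It also vanishes on the triangles of the dependent vertices, including their diagonal entries, because it does so on the underlying edges. Hence $Z\in\mathcal Z_0(\Delta)$.

Finally, let $w\in\operatorname{null}Z$. After subtracting an element of $\Delta$, we may assume that $w$ vanishes on the dependent vertices. By (4.1), the private coordinates force it to vanish on the free vertices. So $w\in\operatorname{null}Y$. The reverse inclusion is clear. ∎

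### 4.2. Prescribing the flexes

We now choose a convenient core. Let $B$ be a finite set, whose elements we call *blocks*. We write elements of $(\mathbb R\times\mathbb R^{d+1})^B$ as $\xi=(\sigma_\beta,y_\beta)_{\beta\in B}$.

**Proposition 4.2 (Prescribed flexes).** *Let $\Xi$ be a subspace of $(\mathbb R\times\mathbb R^{d+1})^B$ and $\tau$ a linear functional on $\Xi$. Let $\Gamma\subseteq\Xi$ be a bounded set on which $\tau=1$ and all $\sigma_\beta\ge0$. Then there are a clean framework in $\mathbb R^d$, a subspace $\Delta\subseteq W_1$, vectors $w_\beta\in N$, and a linear map*
$$\mathcal Z_0(\Delta)\to\Xi,\qquad Z\mapsto\xi(Z)=(\sigma_\beta(Z),y_\beta(Z))_{\beta\in B},$$
*with the following properties, for $\ell$ any chart or zero.*

- *(a) We have $w_\beta^TZw_\beta=\sigma_\beta(Z)$. If $Zw_\beta\in\mathbb RP\ell$, then $y_\beta(Z)\in\mathbb R\ell$.*
- *(b) There is a basis of $N$ whose members satisfy $w^TZw=0$ whenever $\xi(Z)=0$. An $\ell$-flex with $\xi(Z)=0$ is zero.*
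- *(c) Each $\xi\in\Gamma$ equals $\xi(Z)$ for some $Z\in\mathcal Z_0(\Delta)$ that is PSD on $N$ and satisfies*
$$\operatorname{null}Z=\Delta+\operatorname{span}\{w_\beta:\sigma_\beta=0\},\qquad Zw_\beta=Py_\beta\ \text{ whenever }\sigma_\beta=0 .$$

*Proof.* The core consists of the anchors and six points $\beta_1,\dots,\beta_6$ for each block. We choose a clean configuration in which
$$w_\beta:=e_{\beta_1}+e_{\beta_2}+e_{\beta_3}-e_{\beta_4}-e_{\beta_5}-e_{\beta_6}$$
is an affine dependency for every $\beta$.

Each anchor gets a unit vector $h^*$ in a direction of its own. Each block gets its own copy of $\mathbb R^{3\times3}$, in which $h^*_{\beta_1},\dots,h^*_{\beta_6}$ are the indicator matrices of the three rows and the three columns. The linear relations among the $h_i^*$ are spanned by the $w_\beta$, so this is a core. The six vectors of a block have equal norms, so $Z^*w_\beta=0$.

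Given any $\xi$, define vectors $u_i\in\mathbb R^{d+1}$, depending linearly on $\xi$, by
$$u_{\beta_1}+u_{\beta_2}=y_\beta,\qquad\langle p_{\beta_1},u_{\beta_1}\rangle=-\tfrac12\sigma_\beta,\qquad\langle p_{\beta_2},u_{\beta_2}\rangle=0,$$
and $u_i=0$ elsewhere. Such a choice exists because $p_{\beta_1}$ and $p_{\beta_2}$ are independent. Let $U$ have rows $u_i^T$, and let $P_C$ be the matrix $P$ of the core. For $c\in\mathbb R$, put
$$Y(c,\xi):=cZ^*+\sum_\beta\sigma_\beta e_{\beta_1}e_{\beta_1}^T+P_CU^T+UP_C^T .$$
This matrix is hollow and linear in $(c,\xi)$, and
$$Y(c,\xi)w_\beta=\sigma_\beta e_{\beta_1}+P_Cy_\beta,\qquad w_\beta^TY(c,\xi)w_\beta=\sigma_\beta. \tag{4.4}$$
In particular, $Y(c,\xi)$ determines $(c,\xi)$.

If all $\sigma_\beta\ge0$, then $Y(1,\xi)$ is the matrix of a lift: add $u_i$ to $v_i^*$, and give $h^*_{\beta_1}$ a private coordinate $\sqrt{\sigma_\beta}$. This lift tends to the reference lift as $\xi\to0$, and
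$$\operatorname{null}Y(1,\xi)=\operatorname{span}\{w_\beta:\sigma_\beta=0\}.$$

Let $L':=\{Y(c,\xi):c\in\mathbb R,\ \xi\in\Xi\}$. Choose functionals $\psi_0,\psi_1$ that equal $c$ and $c+\tau(\xi)$ on $L'$. Choose $\psi_2,\dots,\psi_r$ so that the equations $\psi_t=\psi_0$, $t\ge2$, define $L'$. All of them equal $1$ at $Z^*=Y(1,0)$, so Lemma 4.1 provides a neighborhood $\mathcal U$.

Since $\Gamma$ is bounded, there is $\delta>0$ such that the lifts of $Y(1,\delta\xi)$ lie in $\mathcal U$ for all $\xi\in\Gamma$. Take the framework of Lemma 4.1 for $\kappa_1=1+\delta$ and $\kappa_t=1$, $t\ge2$. Then
$$L=\{Y(\tau(\xi)/\delta,\ \xi):\ \xi\in\Xi\}.$$
For $Z\in\mathcal Z_0(\Delta)$, define $\xi(Z)$ to be the parameter $\xi$ of $Z[C]\in L$.

Property (a) follows from (4.4): if $Zw_\beta\in\mathbb RP\ell$, then $\sigma_\beta=0$, and so $P_Cy_\beta\in\mathbb RP_C\ell$.

For (b), take the basis of dependencies that express each non-anchor in terms of the anchors. If $\xi(Z)=0$, then $Z[C]=0$, so the anchor columns of $Z$ vanish. Hence $Z$ vanishes on the support of each basis vector. If $Z$ is an $\ell$-flex, (3.2) gives $ZN=0$, and therefore $Z=0$.

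For (c), extend the lift of $Y(1,\delta\xi)\in L$ by Lemma 4.1, divide its matrix by $\delta$, and use (4.1). ∎

## 5. Beyond the second step

### 5.1. Minimal faces and projective images

A subset of $\mathbb{RP}^d$ is *semialgebraic* if it is a finite Boolean combination of sets $\{[\ell]:g(\ell)>0\}$, with $g$ a form of even degree. By the Tarski–Seidenberg theorem, the charts in which a given framework is dimensionally rigid, or universally rigid, form such a set. The next theorem shows that there is no further restriction on its shape within the set of charts.

**Theorem 5.1 (Arbitrary dependence on the hyperplane at infinity).** *Let $d\ge1$, let $S\subseteq\mathbb{RP}^d$ be semialgebraic, and let $\Theta$ be a finite set of nonzero vectors in $\mathbb R^{d+1}$. There is a framework $(G,x)$ in $\mathbb R^d$, with distinct points and with every vector of $\Theta$ a chart, such that:*

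1. *its PSD problem has a unique solution and singularity degree at most three;*
2. *$(G,x^\ell)$ is universally rigid for every chart $\ell$ with $[\ell]\in S$;*
3. *$(G,x^\ell)$ is not dimensionally rigid for any chart $\ell$ with $[\ell]\notin S$.*

*Proof.* Write the complement of $S$ as a finite union of sets
$$T_\nu=\{[\ell]:\ f_\nu(\ell)=0,\ \ g(\ell)>0\ \text{ for all } g\in\mathcal G_\nu\},$$
where the $f_\nu$ and the members of the finite sets $\mathcal G_\nu$ are forms in $z=(z_0,\dots,z_d)$. Multiplying by powers of $\|z\|^2$, we may assume that they all have the same even degree $k\ge2$. We may also assume that $\|z\|^k\in\mathcal G_\nu$.

Consider tuples $\mu=(\mu_\nu)$ of linear functionals on the forms of degree $k$, with $\mu_\nu(f_\nu)=0$. We use two kinds of blocks.

- A *moment block* for each $\nu$ and each monomial $m$ of degree $k-1$, with
$$\sigma=0,\qquad y=\big(\mu_\nu(mz_0),\dots,\mu_\nu(mz_d)\big).$$
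- A *sign block* for each $\nu$, each $g\in\mathcal G_\nu$ and each $j\in\{0,1\}$, with
$$\sigma=\mu_\nu(g),\qquad y=\mu_\nu(\|z\|^k)\,\epsilon_j .$$

Let $\Xi$ be the space of the resulting vectors $\xi$. The moment blocks determine $\mu$, so we identify $\xi$ with $\mu$. Put $\tau=\sum_\nu\mu_\nu(\|z\|^k)$. Let $\Gamma$ consist of the tuples in which one $\mu_\nu$ is evaluation at a unit vector representing a point of $T_\nu$, and the others are zero. Take the framework given by Proposition 4.2. Recall that every flex lies in $\mathcal Z_0(\Delta)$, by Lemma 3.1.

We first prove claim 3. Let $\ell$ be a unit chart with $[\ell]\in T_\nu$, and apply (c) to the tuple given by evaluation at $\ell$. The sign blocks of $\nu$ have $\sigma>0$. Every other block has $\sigma=0$ and $y\in\mathbb R\ell$. So the resulting matrix $Z$ is an $\ell$-flex with $\operatorname{null}Z\ne N$, and $K_\ell\ne N$.

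For claim 2, let $\ell$ be a unit chart with $[\ell]\in S$. Let $Z$ be an $\ell$-flex, and put $\mu=\xi(Z)$. By (a), every block has $\sigma\ge0$, and every block with $\sigma=0$ has $y\in\mathbb R\ell$.

Applied to the moment blocks, this shows that $\mu_\nu$ annihilates each product of a monomial of degree $k-1$ with a linear form vanishing at $\ell$. These products span the forms of degree $k$ that vanish at $\ell$. Hence $\mu_\nu$ is $\lambda_\nu$ times evaluation at $\ell$, for some $\lambda_\nu\in\mathbb R$.

Suppose that $\lambda_\nu\ne0$. One of $\epsilon_0,\epsilon_1$ is not parallel to $\ell$, so the corresponding sign blocks have $y\notin\mathbb R\ell$, and hence $\sigma>0$. That is, $\lambda_\nu g(\ell)>0$ for all $g\in\mathcal G_\nu$. Taking $g=\|z\|^k$ gives $\lambda_\nu>0$. Since also $\lambda_\nu f_\nu(\ell)=0$, we obtain $[\ell]\in T_\nu$, a contradiction. Thus $\mu=0$, and $Z=0$ by (b).

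It remains to prove claim 1. By (a), the vector $w_\beta$ of each moment block is by itself balanced for $(0,W_1)$, so it lies in $W_2^0$. Every $Z\in\mathcal Z_0(W_2^0)$ therefore has $y=0$ on the moment blocks, that is, $\xi(Z)=0$. By (b), $W_3^0=N$. Every $0$-flex lies in $\mathcal Z_0(W_2^0)$, so it is zero, again by (b). ∎

Two cases are worth noting. With $S=\{[\epsilon_0]\}$, the framework is universally rigid, while none of its non-affine projective images is dimensionally rigid. With $S=\emptyset$, the cone over the framework is universally rigid, while no projective image of the framework is dimensionally rigid.

### 5.2. Singularity degrees

By Theorem 3.2, the pair $(\operatorname{sd}_0,\operatorname{sd}_{\epsilon_0})$ is $(0,0)$, $(1,1)$, $(2,2)$, or some $(a,b)$ with $a\ge3$ and $b\ge2$. The first three pairs occur for a simplex, a complete graph on $d+2$ points, and Tanigawa's degenerate cycle [14, Lemma 3.4]. We now realize all the others.

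**Theorem 5.2 (All pairs of singularity degrees).** *Let $d\ge1$, $a\ge3$ and $b\ge2$. There is a framework in $\mathbb R^d$, with distinct points, whose PSD and EDM problems have singularity degrees $a$ and $b$ and different minimal faces. There is one with these degrees and the same minimal face if, and only if, $a\le b$. In that case both problems can be taken to have a unique solution.*

*Proof.* The necessity of $a\le b$ is claim 3 of Theorem 3.2.

For the constructions, consider a finite digraph with a root $0$, in which each arc $\beta$ has a label $u_\beta\in\{\epsilon_0,\epsilon_1\}$. Assume that some arc leaves the root, that no arc enters it, and that the arcs leaving it have distinct heads. Introduce a variable $t_j$ for each node $j\ne0$, and put $t_0=0$. The blocks are as follows.

- Each arc $\beta=(i\to j)$ is a block, with $\sigma_\beta=t_i$ and $y_\beta=t_ju_\beta$. Its *source* is $i$.
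- Each node $j\ne0$ is a block, with $\sigma=t_j$ and $y=0$. Its source is $j$.

Let $\Xi$ be the space of the resulting vectors, which we identify with $t$. Apply Proposition 4.2 with $\tau=\sum_jt_j$, $\Gamma=\{t\ge0:\tau=1\}$ and $\Theta=\{\epsilon_0,\epsilon_1\}$.

Fix $\ell\in\{0,\epsilon_0\}$. Call an arc *open* if its label is not in $\mathbb R\ell$. Let $R_m$ be the set of nodes reachable from the root by at most $m$ open arcs, and put
$$U_{-1}:=\Delta,\qquad U_m:=\Delta+\operatorname{span}\{w_\beta:\ \beta\text{ has its source in }R_m\}\quad(m\ge0).$$
We claim that $W_1=\Delta$ and that, for $m\ge0$,
$$W^\ell_{m+2}=\begin{cases}N&\text{if } R_m\text{ contains every node,}\\ U_m&\text{otherwise.}\end{cases} \tag{5.1}$$

We first prove the inclusions $\supseteq$. By Lemma 3.1, the spaces $\mathcal Z_\ell(W^\ell_{m+1})$ lie in $\mathcal Z_0(\Delta)$. We show by induction that their members satisfy $t_j=0$ for all $j\in R_m$. This is trivial for $m=0$. If it holds for $m$, then (a) gives $U_m\subseteq W^\ell_{m+2}$. By (a) again, each member of $\mathcal Z_\ell(W^\ell_{m+2})$ has $t_ju_\beta\in\mathbb R\ell$ for every arc $\beta=(i\to j)$ with $i\in R_m$. Hence $t_j=0$ on $R_{m+1}$, completing the induction. If $R_m$ contains every node, (b) gives $W^\ell_{m+2}=N$.

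Now suppose that $R_m$ misses a node. Let $Z_m$ be given by (c) for a vector $t\in\Gamma$ that is positive exactly outside $R_m$. Then $\operatorname{null}Z_m=U_m\ne N$. Moreover $Z_m\in\mathcal Z_\ell(U_{m-1})$, because an arc leaving a node of $R_{m-1}$ either ends in $R_m$ or has its label in $\mathbb R\ell$. By (2.2), $\Phi_\ell(U_{m-1})\subseteq U_m$. So (5.1) follows by induction once we know that $W_1=\Delta$.

To see this, note that (2.2), applied to $Z_0$ and $W=0$, gives $W_1\subseteq U_0$. Fix an arc $\beta=(0\to j)$, and let $Z$ be given by (c) for $t_j=1$ and all other variables zero. Then $Zw_\beta=Pu_\beta\ne0$, while $Z$ annihilates $\Delta$ and the vectors of the other arcs leaving the root. Hence $Z\in\mathcal Z_{u_\beta}(W_1)$. Since $u_\beta$ is a chart, Lemma 3.1 gives $ZW_1=0$. So no element of $W_1$ involves $w_\beta$. As $\beta$ was arbitrary, $W_1=\Delta$. This proves the claim, and also shows that $U_0\ne\Delta$.

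If $j\in R_m\setminus R_{m-1}$, the vector of the block $j$ lies in $U_m$ but not in $\operatorname{null}Z_{m-1}=U_{m-1}$. We conclude from (5.1) that
$$\operatorname{sd}_\ell=2+\text{the largest finite distance from the root along open arcs},$$
and that $K_\ell=N$ exactly when every node is reachable along open arcs. In that case every $\ell$-flex has $t=0$ by (a), so the solution is unique by (b).

For $\ell=0$ all arcs are open, and for $\ell=\epsilon_0$ only those labelled $\epsilon_1$ are. Both constructions start from a path
$$0=j_0\to j_1\to\dots\to j_{b-2}$$
with all labels $\epsilon_1$.

To obtain different faces, add arcs $0\to j_k$ for $2\le k\le b-2$, and a second path of length $a-2$ from the root through new nodes. Label all the new arcs $\epsilon_0$. The largest finite distance is $a-2$ for $\ell=0$ and $b-2$ for $\ell=\epsilon_0$. All nodes are reachable in the first case, and not in the second.

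To obtain unique solutions when $a\le b$, add instead the arcs $j_{a-3}\to j_k$ for $a-1\le k\le b-2$, labelled $\epsilon_0$. The largest distances are again $a-2$ and $b-2$, and all nodes are reachable in both cases. ∎

## Conclusion

The common treatment of PSD and EDM completions in [7] extends from chordal graphs to all frameworks whose PSD problem has singularity degree at most two. At degree three, the minimal face of the EDM problem can already depend on the hyperplane at infinity in an arbitrary semialgebraic way, and the singularity degree of the EDM problem can be any number from two upwards.

Our lower bounds concern individual frameworks. They leave open the corresponding question for the two coordinate shadows as a whole:

> *For a fixed graph, is the largest singularity degree of its PSD problems always equal to the largest singularity degree of its EDM problems?*
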